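# One Mean Value, One Square: A Short Convergence Proof for Pipelined SGD With Bounded Staleness and Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DynPipe planner of Yuan et al. chooses the depth $S$ of an asynchronous pipeline from a convergence bound for stochastic gradient descent (SGD) with stale weights. The bound assumes an $L$-Lipschitz gradient, independent unbiased samples with bounded second moment and variance, and a learning rate $\eta\le 1/L$. Such bounds are usually derived from the descent lemma, after which the learning-rate condition removes a curvature term. In this article, we give a proof that uses neither. The mean value theorem turns curvature into *one more step of staleness*, and expanding *one square* yields the bound. Under the same assumptions on the loss and the samples, the proof covers every $\eta>0$ and gives $S^2$ in place of $S^3$. An example with $S$ updates shows that, in a bound of this form, no smaller power of $S$ is valid for all training horizons.**

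***Index Terms*—Pipelined training, stage-wise staleness, nonconvex SGD, mean value theorem.**

## I. Introduction

Asynchronous pipelines keep their workers busy by computing gradients on old weights. A deeper pipeline uses older weights, so a planner must weigh faster iterations against slower convergence. For this purpose, Yuan et al. [1, Theorem 1] show that $T$ updates on $S$ stages satisfy

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^{(t)})\|^2
\le \frac{2\big(f(w^{(0)})-\mathbb E f(w^{(T)})\big)}{T\eta}
+2\eta^2S^3L^2\xi^2+\frac{2\sigma^2}{B}
\tag{1}
$$

whenever $\eta L\le1$. Here $\nabla f$ is $L$-Lipschitz, $\xi^2$ and $\sigma^2$ bound the second moment and the per-sample variance of the stochastic gradient, and $B$ is the minibatch size. We have written out the expectation of the random final loss, which is implicit in [1].

A proof of (1) has to control three effects. First, the gradient is evaluated at stale weights. Second, it is noisy. Third, the loss is curved, so its gradient changes during a step. The usual arguments give the third effect its own lemma and its own hypothesis.

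We observe that the first and third effects are of the same kind. The change in loss is determined by the gradient at most one step *ahead* of the current model, while the pipeline evaluates the gradient at most $S-1$ steps *behind* it. A single sum of $S$ step lengths therefore controls both. This leads to the following contributions.

- We prove (1) from the mean value theorem, the nonnegativity of one square, and the triangle inequality. The complete proof is in Appendix A and invokes no result from optimization theory.
- With the same smoothness, moment, and sampling assumptions, the proof bounds the error by $(\eta SL\xi+\sigma/\sqrt B)^2$ for every $\eta>0$. This never exceeds the sum of the last two terms of (1).
- We show that $S^2$ is the smallest order that can replace $S^3$ if (1) is to hold for all $T$ and all $\eta\le1/L$.

## II. Background and Motivation

We first fix the training model and then recall the shortest existing route to (1) that we know.

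### A. Stage-Wise Staleness

The model $w=(w_1,\dots,w_S)\in\mathbb R^d$ has one block of coordinates per stage, and $\|\cdot\|$ is the Euclidean norm. Training starts from a fixed $w^{(0)}$ and follows

$$
w^{(t+1)}=w^{(t)}-\eta g^{(t)},\qquad
g^{(t)}=\tilde\nabla f(\hat w^{(t)}),\qquad
\hat w^{(t)}=\big(w_1^{(t-\tau_1)},\dots,w_S^{(t-\tau_S)}\big).
\tag{2}
$$

We call $w^{(t)}$ the *current* model and $\hat w^{(t)}$ the *stashed* model. For $t<0$, we set $w^{(t)}=w^{(0)}$ and $g^{(t)}=0$. One-forward-one-backward (1F1B) scheduling with weight stashing gives $\tau_i=S-i$ [1], [2]. We allow any $\tau_i\in\{0,\dots,S-1\}$.

We use the standard sampling model, which is implicit in the term $\sigma^2/B$ of (1). The stochastic gradient $\tilde\nabla f(w)$ averages $\tilde\nabla f(w,x)$ over $B$ independent samples $x$, drawn afresh for each update, and $\mathbb E_x\tilde\nabla f(w,x)=\nabla f(w)$.

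### B. Motivation

The existing route begins by integrating the gradient along a segment to obtain the descent lemma [3, Lemma 1.2.3]:

$$
f(v)\le f(w)+\langle\nabla f(w),v-w\rangle+\tfrac L2\|v-w\|^2.
\tag{3}
$$

Substituting $v=w-\eta g$ and rewriting the inner product gives the inequality of Li et al. [4, Lemma 2], which is derived in this compact way in [5, Lemma 1]:

$$
\|\nabla f(w)\|^2\le\tfrac2\eta\big(f(w)-f(v)\big)+(\eta L-1)\|g\|^2+\|\nabla f(w)-g\|^2.
\tag{4}
$$

One then discards the middle term using $\eta L\le1$, splits the last term into staleness and noise, and bounds the staleness by the lengths of recent steps.

This route estimates the variation of $\nabla f$ twice, once inside (3) and once for the stale weights. The second estimate is needed in any case. Our aim is to let it do the work of the first.

## III. Proof Design

The proof has three components.

*Mean Value:* The decrease in loss is exactly $\eta\langle b,g\rangle$, where $g$ is the applied gradient and $b$ is the true gradient at some point of the step. There is no remainder to estimate.

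*Square:* Let $a$ be the gradient at the current model. The inequality $\|a-b-g\|^2\ge0$ bounds $\|a\|^2$ by $2\langle b,g\rangle$ plus the squared distances from $a$ to $b$ and from $a$ to $g$.

*Window:* Apart from sampling noise, these two distances come from one step forward and at most $S-1$ steps backward. Their sum is controlled by a window of $S$ consecutive steps.

## IV. Training Convergence

### A. Assumptions

We keep the three assumptions of [1].

*Assumption 1 (Smoothness):* $f$ is differentiable, and $\|\nabla f(v)-\nabla f(w)\|\le L\|v-w\|$ for all $v,w$.

*Assumption 2 (Bounded Moment):* $\mathbb E\|\tilde\nabla f(w)\|^2\le\xi^2$ for all $w$.

*Assumption 3 (Bounded Variance):* $\mathbb E_x\|\tilde\nabla f(w,x)-\nabla f(w)\|^2\le\sigma^2$ for all $w$.

If Assumption 2 is imposed on single samples, it passes to minibatches by convexity of the squared norm.

### B. Convergence Result

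We now state the main result, whose proof is given in Appendix A.

*Theorem 1:* Consider the updates (2), with staleness at most $S-1$ and fresh minibatches of $B$ independent unbiased samples. Under Assumptions 1–3, for every $\eta>0$ and $T\ge1$,

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^{(t)})\|^2
\le \frac{2\big(f(w^{(0)})-\mathbb E f(w^{(T)})\big)}{T\eta}
+\Big(\eta SL\xi+\frac{\sigma}{\sqrt B}\Big)^2.
\tag{5}
$$

In particular, (1) holds.

The error term has a direct meaning. In root mean square, $\eta SL\xi$ bounds how much the true gradient can change over $S$ steps, and $\sigma/\sqrt B$ bounds the minibatch noise.

*Remark:* In [1], the symbol $w^{(t)}$ is also used for the stashed model. Identifying the two models in the update amounts to taking every $\tau_i=0$, which Theorem 1 covers. The theorem also holds with $\nabla f(\hat w^{(t)})$ on the left of (5), as noted at the end of Appendix A.

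## V. Evaluation

We compare the proof with earlier arguments and then examine its dependence on $S$.

### A. Comparison With Earlier Proofs

*1) Baselines:* The *conditional* route takes a conditional expectation in (3) and then treats bias and noise separately [6], [7], [8]. The *pathwise* route is that of Section II-B. The online appendix of [1] was not available to us, so the comparison is with these two routes.

*2) Required Steps:* For the updates (2), every route expands a square, bounds the weight drift and the noise, and telescopes. Table I lists the further steps.

**TABLE I. Further Steps Used by Each Route**

| Step | Conditional | Pathwise | This article |
|---|---|---|---|
| Link between loss and gradient | Descent lemma | Descent lemma | Mean value theorem |
| Separate estimate of a Taylor remainder | Yes | Yes | No |
| Learning-rate condition to absorb a term | Yes | Yes | No |
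| Conditioning within the descent step | Yes | No | No |

*3) Scope:* The pathwise route is already short. Our saving over it consists of the lemma (3), its proof, and the separate treatment of the curvature term. The contribution lies in this derivation, since (5) can also be recovered from (4) by using $\eta L-1\le\eta^2L^2$. The conditional route has an advantage of its own: its noise term shrinks with $\eta$, unlike those of (1) and (5).

### B. Dependence on the Number of Stages

The following example, verified in Appendix B, shows that the short proof already gives the right power of $S$.

*Proposition 1:* Let $S\ge4$ and $L,\xi>0$. Take $\tau_i=S-i$, $T=S$, and $\eta=\pi/(SL)\le1/L$. There are a loss and an initial model such that exact gradients satisfy Assumptions 1–3 with $\sigma=0$, $f(w^{(T)})=f(w^{(0)})$, and

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla f(w^{(t)})\|^2=\frac{\eta^2S^2L^2\xi^2}{2\pi^2}.
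$$

Hence (1) fails if $S^3$ is replaced by any function that is $o(S^2)$. This concerns bounds valid for every $T$, and is not a lower bound on the error as $T\to\infty$.

## VI. Related Work

*Asynchronous Optimization:* Bounding the distance between current and outdated iterates by recent step lengths is classical [9]. Mania et al. [10] express inconsistent reads through coordinate masks applied to other updates, as we do in (9). Lian et al. [6] analyze asynchronous SGD on nonconvex losses, and Nadiradze et al. [7] abstract the drift bound into elastic consistency. Our drift estimate is taken from this line of work.

*Inexact Gradient Descent:* Telescoping a one-step inequality to bound the average squared gradient is standard [11]. Ajalloeian and Stich [8] give such an inequality for biased gradients. The closest predecessor of our one-step bound is (4), from [4]. Mean value theorems have also been applied to SGD steps, for example by Bianchi et al. [12] for nonsmooth losses. What we add is the pairing of the mean value point with the three-vector square (8), which merges curvature into the staleness window.

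*Pipelined Training:* The update (2) comes from PipeDream [2]. Huo et al. [13] and Xu et al. [14] prove convergence for related schemes with layer-wise delays. Ilin and Richtárik [15] analyze a randomized abstraction of PipeDream with almost surely bounded block gradients and $\eta\le1/L$, and obtain a staleness term quadratic in the delay. Their iterations update one stage each, so their delay is of order $S^2$, whereas an iteration of (2) updates all stages.

## VII. Conclusion

We have given a short proof of the DynPipe convergence theorem by treating curvature as one more step of staleness. For smooth losses and independent unbiased samples with bounded second moment and variance, it needs no descent lemma and no restriction on the learning rate. It also lowers the factor $S^3$ to $S^2$, the best order for a bound of this form that holds at every horizon.

## Appendix A: Proof of Theorem 1

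Given the earlier minibatches, $\hat w^{(t)}$ is fixed and the $B$ new sample errors are independent and centered. Assumptions 2 and 3 therefore give

$$
\mathbb E\|g^{(t)}\|^2\le\xi^2,\qquad
\mathbb E\|g^{(t)}-\nabla f(\hat w^{(t)})\|^2\le\sigma^2/B.
\tag{6}
$$

All expectations below are finite, because $\|\nabla f(w)\|=\|\mathbb E\tilde\nabla f(w)\|\le\xi$ makes $f$ Lipschitz.

*Mean Value:* Fix $t\ge0$ and write $g=g^{(t)}$. By the mean value theorem, there is a point $z$ on the segment from $w^{(t)}$ to $w^{(t+1)}$ such that

$$
f(w^{(t)})-f(w^{(t+1)})=\eta\langle b,g\rangle,\qquad b=\nabla f(z).
\tag{7}
$$

*Square:* Put $a=\nabla f(w^{(t)})$. Expanding $\|a-b-g\|^2\ge0$ gives the first inequality in

$$
\|a\|^2-2\langle b,g\rangle\;\le\;\|a-b\|^2+\|a-g\|^2\;\le\;\big(\|a-b\|+\|a-g\|\big)^2.
\tag{8}
$$

*Window:* Let $P_j$ keep the blocks $i$ with $\tau_i\ge j$ and set the others to zero. By (2),

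$$
\|z-w^{(t)}\|\le\eta\|g^{(t)}\|,\qquad
\hat w^{(t)}-w^{(t)}=\eta\sum_{j=1}^{S-1}P_j\,g^{(t-j)}.
\tag{9}
$$

Since $P_j$ does not increase norms, Assumption 1 and the triangle inequality through $\nabla f(\hat w^{(t)})$ yield

$$
\|a-b\|+\|a-g\|\;\le\;\eta L\sum_{j=0}^{S-1}\|g^{(t-j)}\|+\|g^{(t)}-\nabla f(\hat w^{(t)})\|\;=:\;R_t.
\tag{10}
$$

Combining (7), (8), and (10) eliminates $z$. On every sample path,

$$
\|\nabla f(w^{(t)})\|^2\le\tfrac2\eta\big(f(w^{(t)})-f(w^{(t+1)})\big)+R_t^2.
\tag{11}
$$

By (6) and the triangle inequality for the root-mean-square norm, $(\mathbb E R_t^2)^{1/2}\le\eta SL\xi+\sigma/\sqrt B$. Take expectations in (11) and average over $t=0,\dots,T-1$. The losses telescope, which proves (5). Finally, $(p+q)^2\le2p^2+2q^2$ and $S^2\le S^3$ give (1). ∎

For the variant in the Remark, take $a=\nabla f(\hat w^{(t)})$. By (9), $\|a-b\|$ is at most the first term of $R_t$, and $\|a-g\|$ equals the second. Thus (10) still holds and the rest is unchanged.

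## Appendix B: Proof of Proposition 1

Give each stage one coordinate, and let $w^{(0)}=0$ and $f(w)=(\xi^2/L)\sin(Lw_1/\xi)$. The gradient is $L$-Lipschitz and has norm at most $\xi$, so exact gradients satisfy Assumptions 1–3 with $\sigma=0$.

For $0\le t\le S-1$, the first stage still uses its initial weight, so $g^{(t)}=(\xi,0,\dots,0)$. Consequently $Lw_1^{(t)}/\xi=-\pi t/S$ for $0\le t\le S$. It follows that $f(w^{(S)})=0=f(w^{(0)})$ and

$$
\frac1S\sum_{t=0}^{S-1}\|\nabla f(w^{(t)})\|^2
=\frac{\xi^2}{S}\sum_{t=0}^{S-1}\cos^2\frac{\pi t}{S}
=\frac{\xi^2}{2}
=\frac{\eta^2S^2L^2\xi^2}{2\pi^2}.\qquad∎
$$

## References

[1] Z. Yuan et al., "DynPipe: Toward dynamic end-to-end pipeline parallelism for interference-aware DNN training," *IEEE Trans. Parallel Distrib. Syst.*, 2025, doi: 10.1109/TPDS.2025.3605491.

[2] D. Narayanan et al., "PipeDream: Generalized pipeline parallelism for DNN training," in *Proc. 27th ACM Symp. Operating Syst. Princ.*, 2019, pp. 1–15.

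[3] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Boston, MA, USA: Kluwer, 2004.

[4] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *Proc. Int. Conf. Mach. Learn.*, 2021, *arXiv:2008.10898*.

[5] W. Jiang, D. Yu, and Z. Li, "Variance reduction with delayed feedback for non-convex optimization," 2026, *arXiv:2610.28510*.

[6] X. Lian, Y. Huang, Y. Li, and J. Liu, "Asynchronous parallel stochastic gradient for nonconvex optimization," 2015, *arXiv:1506.08272*.

[7] G. Nadiradze, I. Markov, B. Chatterjee, V. Kungurtsev, and D. Alistarh, "Elastic consistency: A general consistency model for distributed stochastic gradient descent," 2020, *arXiv:2001.05918*.

[8] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," 2020, *arXiv:2008.00051*.

[9] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Englewood Cliffs, NJ, USA: Prentice-Hall, 1989.

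[10] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," 2015, *arXiv:1507.06970*.

[11] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, pp. 2341–2368, 2013.

[12] P. Bianchi, W. Hachem, and S. Schechtman, "Convergence of constant step stochastic gradient descent for non-smooth non-convex functions," 2020, *arXiv:2005.08513*.

[13] Z. Huo, B. Gu, Q. Yang, and H. Huang, "Decoupled parallel backpropagation with convergence guarantee," 2018, *arXiv:1804.10574*.

[14] A. Xu, Z. Huo, and H. Huang, "On the acceleration of deep learning model parallelism with staleness," in *Proc. IEEE/CVF Conf. Comput. Vis. Pattern Recognit.*, 2020, *arXiv:1909.02625*.

[15] I. Ilin and P. Richtárik, "Demystifying pipeline parallelism: First theory for PipeDream," 2026, *arXiv:2606.03498*.
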